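\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\ul}{\underline}
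\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Discontinuous feedback with sampling and noise]{Fluctuation analysis for a class of nonlinear systems with discontinuous feedback, fast periodic sampling and small white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a nonlinear system driven by a feedback law sampled with period $\delta$ and by state-dependent white noise of size $\eps$. For smooth feedback, Dhama and Pahlajani proved a pathwise central limit theorem. We extend it to feedback that jumps across a hypersurface, along limiting trajectories that cross the surface, slide on it and leave it through finitely many nondegenerate transitions. Two new first-order effects appear. Sliding produces an effective drift given by a Lie bracket, and each departure from the surface rounds the fluctuation to a lattice. Suppose that $\delta=O(\eps)$, that the noise is transversal to the surface at departures, and that the sliding motion satisfies an explicit non-resonance condition. Then our first-order expansion has mean error $O(\eps^{4/3})$, uniformly outside short windows around the transitions and with the chattering direction treated separately. The exponent $4/3$ is optimal. When $\delta$ and $\eps$ are comparable, the limiting fluctuations can be non-Gaussian and may exist only along subsequences. We also identify the limit for sliding with a constant rational duty ratio and transversal noise.
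\end{abstract}

\maketitle

\section{Introduction}

A digital controller reads the state of a plant at the times $0,\delta,2\delta,\dots$ and holds its output between readings. With small Brownian disturbances, the closed loop is described by the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:intro}
dX_t=c\big(X_t,X_{\delta\lfloor t/\delta\rfloor}\big)\,dt+\eps\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\BR^n .
\end{equation}
The main example is $c(x,y)=f(x)+g(x)\kappa(y)$, where $\kappa$ is the feedback law. For smooth coefficients, $X$ converges as $\eps,\delta\searrow0$ to the solution of $\dot x=c(x,x)$. The fluctuations depend on $\cc\triangleq\lim\delta/\eps$, and the cases $\cc=0$, $0<\cc<\infty$ and $\cc=\infty$ are called Regimes 1, 2 and 3. Put $Z^{\eps,\delta}\triangleq(X-x)/\eps$. The main theorem of Dhama and Pahlajani \cite{DP22} states that in Regimes 1 and 2,
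\begin{equation}\label{E:DP}
\BE\sup_{t\le T}|Z^{\eps,\delta}_t-Z_t|\le C\big(\eps+\sqrt\delta+|\delta/\eps-\cc|\big).
\end{equation}
Here $Z$ is the Gaussian process of classical small-noise theory \cite{FW}, with the additional drift $-\frac\cc2\,gD\kappa\,(f+g\kappa)$. Their hypotheses include boundedness of the first two derivatives of $\kappa$.

This result, which followed the linear case \cite{DP20}, has been extended to jump noise by Dhama \cite{Dha}, to unbounded time intervals by Dhama and Spiliopoulos \cite{DS}, and to renewal sampling by Iyer and Kumar \cite{IK}. Khan and Pahlajani \cite{KP1,KP2} treat the related problem of systems with impulses. The sampled-data results all differentiate the feedback law. They therefore exclude relay and sliding mode controllers \cite{Utk}, for which sampling causes chattering.

For discontinuous drifts without sampling, the small-noise limits are solutions in the sense of Filippov \cite{Fil}; see \cite{BOQ}. Simpson and Kuske \cite{SK1,SK2} analyze noisy sliding and the escape from sliding by averaging and asymptotic expansions. For sampling without noise, the dependence of chattering on arithmetic properties of the parameters is known; see, for instance, \cite{GY}. We know of no fluctuation theorem that combines a discontinuity with sampling and small noise.

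Theorem \ref{T:CLT} below is such a theorem, and it contains \eqref{E:DP}. It applies when the limiting trajectory has finitely many transversal crossings of the switching surface, transversal entries into sliding, and quadratically tangent exits from sliding. The fluctuations differ from the smooth case in three ways.
\begin{enumerate}
\item Non-resonant sliding adds the effective drift $\cc(\frac12-\alpha)\beta$, where $\alpha$ is the duty ratio of the relay and $\beta$ is the Lie bracket of the two closed-loop vector fields.
\item Each crossing or exit rounds a scalar component of the fluctuation to a lattice of mesh $\cc$. If the vector field jumps there and the noise is transversal, the resulting limits in Regime 2 are not Gaussian.
\item Under the same transversality, a quantitative non-resonance condition and $\delta=O(\eps)$, the error in the expansion of $X$ is $O(\eps^{4/3})$ in the sense of Theorem \ref{T:CLT}(b). This order is attained.
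\end{enumerate}
Theorem \ref{T:res} shows that a constant rational duty ratio leads to a different, nonlinear limit.

Several ingredients come from elsewhere. The change of variables \eqref{E:YKV} is the transformation introduced by Goh \cite{Goh} in singular optimal control. During sliding, the sampled relay acts as a first-order sigma-delta modulator, whose error G\"unt\"urk \cite{Gun} estimated through uniform distribution. Our averaging over blocks adapts the rational approximation method of Voronoi and Vinogradov for lattice point problems; see \cite{Hux}. The time scale $\eps^{2/3}$ at an exit appears in \cite{SK2}.

Section \ref{S:results} states the problem and the results. Section \ref{S:LLN} proves the law of large numbers. Section \ref{S:CLT} proves the fluctuation theorems, using auxiliary results whose proofs are in Section \ref{S:aux}. Section \ref{S:ex} contains two examples, and Section \ref{S:concl} concludes.

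\subsection*{Notation and Conventions}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for the norm of $L^p(\BP)$, and $\|y\|_\BZ\triangleq\dist(y,\BZ)$. Elements of $\delta\BZ$ are \emph{sample times}, and the intervals $[k\delta,(k+1)\delta)$ are \emph{cells}. We put
\begin{gather*}
\rho\triangleq\eps+\delta,\qquad \ul t\triangleq\delta\lfloor t/\delta\rfloor,\qquad \lceil y\rceil_\delta\triangleq\delta\lceil y/\delta\rceil,\\
\langle y;s\rangle\triangleq\big[\lceil y-s\rceil_\delta,\lceil y+s\rceil_\delta\big],\qquad \psi(y)\triangleq\lceil y\rceil-y-\tfrac12 .
\end{gather*}
Large constants $C$, small constants $\lambda>0$, and the constants in $O(\cdot)$ are deterministic and independent of $\eps,\delta$. They may change between occurrences. All estimates are for $\eps,\delta>0$ with $\rho$ sufficiently small. An event is \emph{overwhelming} if its complement has probability $O(\rho^k)$ for every $k$.

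\section{Problem Statement and Results}\label{S:results}

\subsection{Problem Setup}
Let $h:\BR^n\to\BR$ be the switching function. Let $\chi:\BR^n\to\{0,1\}$ be a Borel function equal to $1$ on $\{h>0\}$ and to $0$ on $\{h<0\}$. Given an $n$-dimensional Brownian motion $W$, we consider
\begin{equation}\label{E:sde}
dX_t=c_{I_t}(X_t,X_{\ul t})\,dt+\eps\sigma(X_t)\,dW_t,\qquad I_t\triangleq\chi(X_{\ul t}),\qquad X_0=x_0 .
\end{equation}

\begin{assumption}\label{A:coef}
The maps $c_0,c_1:\BR^n\times\BR^n\to\BR^n$ and $h$ are $C^2$, and $\sigma:\BR^n\to\BR^{n\times n}$ is locally Lipschitz. The maps $c_0,c_1,\sigma$ grow at most linearly.
\end{assumption}

Equation \eqref{E:sde} has a unique strong solution, constructed cell by cell. By linear growth, every moment of $\sup_{t\le T}|X_t|$ is bounded uniformly in $\eps,\delta\le1$.

Put $b_i(x)\triangleq c_i(x,x)$ and $w\triangleq b_0-b_1$. The limiting trajectory is a Filippov solution starting at $x_0$:
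\begin{equation}\label{E:ode}
\dot x_t=(1-\alpha_t)b_0(x_t)+\alpha_tb_1(x_t),\qquad \alpha_t\in[0,1],\qquad \alpha_t=\chi(x_t)\ \text{ if }h(x_t)\ne0 .
\end{equation}
Along it we write
\[
\nu_t\triangleq\nabla h(x_t),\quad w_t\triangleq w(x_t),\quad v_i(t)\triangleq\nu_t\cdot b_i(x_t),\quad a_t\triangleq\nu_t\cdot w_t=v_0(t)-v_1(t),\quad \Lambda_t\triangleq\int_0^t\alpha_s\,ds .
\]

\begin{assumption}\label{A:traj}
Equation \eqref{E:ode} has a solution on $[0,T]$, and there are times $0=\tau_0<\dots<\tau_{J+1}=T$, with the following properties. Each arc $(\tau_j,\tau_{j+1})$ is either \emph{free}, meaning that $h(x_t)\neq0$ on it, or \emph{sliding}, meaning that $h(x_t)=0$ and $v_1<0<v_0$ on it, so that $\alpha=v_0/a$. Each $\tau=\tau_j$, $1\le j\le J$, is one of the following:
\begin{itemize}
\item a \emph{crossing}: both adjacent arcs are free, and $v_0(\tau)v_1(\tau)>0$;
\item an \emph{entry}: a free arc is followed by a sliding arc, and $v_1(\tau)<0<v_0(\tau)$;
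\item an \emph{exit}: a sliding arc is followed by a free arc, $a_\tau>0$, $\alpha_{\tau-}\in\{0,1\}$ and $\dot\alpha_{\tau-}\ne0$.
\end{itemize}
At $t=0$ and at $t=T$, either $h(x_t)\ne0$, or the adjacent arc is sliding and $v_1(t)<0<v_0(t)$.
\end{assumption}

Both assumptions are in force throughout. Crossings and exits are called \emph{departures}. From now on each arc includes its left endpoint, and the last arc includes $T$. Let $S$ be the union of the sliding arcs.

With $\sJ_i(x)\triangleq D_yc_i(x,y)|_{y=x}$ and $m_i\triangleq\sJ_ib_i$, define
\begin{gather*}
A_t\triangleq(1-\alpha_t)Db_0(x_t)+\alpha_tDb_1(x_t),\qquad \bar m_t\triangleq(1-\alpha_t)m_0(x_t)+\alpha_tm_1(x_t),\\
\beta_t\triangleq(Db_0\,b_1-Db_1\,b_0)(x_t),\qquad B_t\triangleq\int_0^t\sigma(x_s)\,dW_s,\qquad B^*\triangleq\sup_{t\le T}|B_t| .
\end{gather*}
Since $\dot x=b_0-\alpha w$ and $A=Db_0-\alpha Dw$, we have $\beta_t=\dot w_t-A_tw_t$.

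\subsection{Main Results}

\begin{theorem}[Law of Large Numbers Type Result]\label{T:LLN}
For every $p\ge1$, we have $\big\|\sup_{t\le T}|X_t-x_t|\big\|_p\le C_p(\eps+\delta)$.
\end{theorem}

We now construct the first-order term. Take $\cc\ge0$, and a phase $\vartheta_j\in\BR/\BZ$ for each departure $\tau_j$. Define $Z=Z[\cc,\vartheta]$ by
\begin{equation}\label{E:limit}
Z_t\triangleq\cV_t-w_t\cK_t,\qquad \cV_t=\int_0^t\Big(A_s\cV_s+\beta_s\cK_s-\frac\cc2\bar m_s\Big)ds+B_t ,
\end{equation}
where the scalar process $\cK$ is given arc by arc as follows.
\begin{itemize}
\item If the first arc is free, then $\cK=0$ on it.
\item On a sliding arc,
\begin{equation}\label{E:Kslide}
\cK_t=\frac{\nu_t\cdot\cV_t}{a_t}+\cc\Big(\frac12-\alpha_t\Big).
\end{equation}
\item On the free arc after a departure $\tau_j$, where $\alpha\equiv i_j\in\{0,1\}$, the process $\cK$ is constant. Its value is
\begin{equation}\label{E:zeta}
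\zeta_j\triangleq\cK_{\tau_j-}+\frac{\nu_{\tau_j}\cdot Z_{\tau_j-}}{|v_{1-i_j}(\tau_j)|}
\end{equation}
rounded to the lattice $\cc(\BZ+\vartheta_j)$, upwards if $i_j=0$ and downwards if $i_j=1$. For $\cc=0$ there is no rounding, and we write $Z[0]$.
\end{itemize}
On each arc, \eqref{E:limit} is a linear {\sc sde}. On a free arc it reads
\begin{equation}\label{E:free}
dZ_t=\big(A_tZ_t-\tfrac\cc2\bar m_t\big)dt+\sigma(x_t)\,dW_t .
\end{equation}
The process $Z[0]$ is Gaussian, and its jumps are given by the classical saltation matrices \cite{AG}.

The phases selected by the sampling grid are $\vartheta_j^\delta\triangleq(i_j\tau_j-\Lambda_{\tau_j})/\delta \bmod 1$. Let $\hat V$ and $\hat K$ denote $\eps\cV$ and $\eps\cK$ for the parameters $(\delta/\eps,\vartheta^\delta)$. The error to be estimated is
\[
\Delta_t\triangleq X_t-x_t-\eps Z_t[\delta/\eps,\vartheta^\delta].
\]

The statement needs three more objects. First, $Z$ jumps while $X$ is continuous, so we remove short windows around the transitions:
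\[
\cT\triangleq\big\{t\in[0,T]:\ |t-\tau_j|\ge\rho^{7/8}\text{ for all }0\le j\le J\text{ with }h(x_{\tau_j})=0\big\}.
\]
Second, $X$ chatters in the direction $w_t$ during sliding. We separate this motion with the projection $P_t\triangleq\mathrm{Id}-w_t\nu_t^\top/a_t$ for $t\in S$, and put $P_t\triangleq\mathrm{Id}$ for $t\notin S$. Third, we measure resonance by
\begin{equation}\label{E:modulus}
e_\mu(y)\triangleq\min_{l/q}\Big\{\frac1q+|qy-l|+\mu q^2\Big\},\qquad \cE(\mu)\triangleq\int_Se_\mu(\alpha_t)\,dt,\qquad \eta\triangleq\rho^{4/3}+\delta\,\cE(\rho^2/\delta).
\end{equation}
The minimum is over reduced fractions with $q\ge1$. Taking $q=1$ shows that $e_\mu\le2+\mu$.

\begin{theorem}[Central Limit Theorem Type Result]\label{T:CLT}
Under Assumptions \ref{A:coef} and \ref{A:traj}, the following estimates hold for all sufficiently small $\eps,\delta>0$, whatever their ratio.
\begin{enumerate}
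\item[(a)] We have $\BE\sup_{t\in\cT}|\Delta_t|\le C(\rho^{4/3}+\delta)$.
\item[(b)] Suppose that
\begin{equation}\label{E:ND}
\sigma(x_\tau)^\top\nu_\tau\ne0\quad\text{at every departure }\tau .
\end{equation}
Then
\[
\BE\sup_{t\in\cT}|P_t\Delta_t|\le C(1+\delta/\eps)\,\eta .
\]
If there is no departure, the factor $1+\delta/\eps$ can be omitted.
\item[(c)] Suppose \eqref{E:ND}. Let $S_0$ be a compact subset of the interior of a sliding arc, with $\sigma(x_t)^\top\nu_t\ne0$ on $S_0$. Then, uniformly over sample times $t\in S_0$,
\[
\BE\Big|\Delta_t+\delta\,\psi\Big(\frac{\Lambda_t+\hat K_t}{\delta}-\frac12\Big)w_t\Big|\le C(1+\delta/\eps)\,\eta .
\]
\item[(d)] If $h(x_t)\ne0$ on $[0,T]$, then $\big\|\sup_{t\le T}|\Delta_t|\big\|_p\le C_p\rho^2$ for every $p\ge1$.
\end{enumerate}
\end{theorem}

The size of $\eta$ is controlled by the next result.

\begin{proposition}\label{P:arith}
\textup{(i)} We have $\cE(\mu)\to0$ as $\mu\searrow0$ if and only if $\alpha_t$ is irrational for almost every $t\in S$.

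\textup{(ii)} We have $\eta\le C\rho^{4/3}$ provided that one of the following holds on the closure of each sliding arc:
\begin{itemize}
\item $\dot\alpha$ does not vanish;
\item $\alpha$ is $C^2$, its critical points are nondegenerate, and each critical value $y$ satisfies $\sum_{q\ge1} q^{-3/2}\|qy\|_\BZ^{-1/2}<\infty$;
\item $\alpha$ is a constant with $\inf_{q\ge1}q\|q\alpha\|_\BZ>0$.
\end{itemize}
\end{proposition}

By Tonelli's theorem, the series condition holds for almost every $y$. Under (ii), \eqref{E:ND} and $\delta=O(\eps)$, the bound in Theorem \ref{T:CLT}(b) is $O(\eps^{4/3})$. Proposition \ref{P:sharp} shows that this order cannot be improved.

\begin{corollary}\label{C:limit}
\textup{(i)} In Regime 1, $\BE\sup_{t\in\cT}|Z_t^{\eps,\delta}-Z_t[0]|\le C(\eps^{1/3}+\delta/\eps)$.

\textup{(ii)} In Regime 2, suppose that \eqref{E:ND} holds and that $\alpha_t$ is irrational for almost every $t\in S$. Along every sequence for which $\vartheta^\delta\to\vartheta$,
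\[
\BE\sup_{t\in\cT}\big|P_t\big(Z_t^{\eps,\delta}-Z_t[\cc,\vartheta]\big)\big|\to0 .
\]
\end{corollary}

When the duty ratio is a rational constant, the limit changes.

\begin{theorem}[Resonant Sliding]\label{T:res}
Suppose that $[0,T]$ is a single sliding arc, that $\alpha\equiv l/q$ in lowest terms, and that $\sigma(x_t)^\top\nu_t\ne0$ on $[0,T]$. In Regime 2, $PZ^{\eps,\delta}$ converges in law in $C([0,T];\BR^n)$ to $P\cV$. Here $\cV$ is the solution, unique in law, of the equation in \eqref{E:limit} with
\begin{equation}\label{E:Kres}
\cK_t=y_t+\cc\Big(\frac12-\frac lq\Big)+\frac\cc q\,\psi\Big(\frac{qy_t}\cc\Big),\qquad y_t\triangleq\frac{\nu_t\cdot\cV_t}{a_t}.
\end{equation}
\end{theorem}

\begin{remark}
Take $h\equiv1$ and $c_0=c_1=f(x)+g(x)\kappa(y)$. The hypotheses of \cite{DP22} then imply ours, and \eqref{E:free} is their limit equation. Since $Z$ is affine in $\cc$ with a deterministic coefficient, part (d) gives \eqref{E:DP} in every $L^p$ and without the term $\sqrt\delta$.
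\end{remark}

\begin{remark}
In the setting of Corollary \ref{C:limit}(ii), let $\tau_j$ be a departure with $w_{\tau_j}\ne0$. The rounding error $\cK_{\tau_j}-\zeta_j$ is a linear function of $(Z_{\tau_j-},Z_{\tau_j})$. It is bounded, and it has no atoms by Lemma \ref{L:anti}. Hence $Z$ is not Gaussian, and neither is $PZ$, which differs from $Z$ by a deterministic function.

If $\tau_j$ is the first departure, then $\zeta_j$ is Gaussian and does not depend on $\vartheta$. The Fourier coefficient $\BE e^{2\pi\mathrm i(\cK_{\tau_j}-\zeta_j)/\cc}=e^{2\pi\mathrm i\vartheta_j}\BE e^{-2\pi\mathrm i\zeta_j/\cc}$ is nonzero, so the limit law determines $\vartheta_j$. Since $i_j\tau_j-\Lambda_{\tau_j}\neq0$, every phase occurs as $\delta\searrow0$. The family with $\delta=\cc\eps$ therefore has a continuum of limit laws.
\end{remark}

\begin{remark}
In Regime 3 the natural scale is $\delta$. Under \eqref{E:ND} and Proposition \ref{P:arith}(ii), the bound in (b) is $o(\delta)$ if there is no departure, or if $\eps/\delta^{4/3}\to\infty$. With departures and weaker noise, we do not obtain an $o(\delta)$ error.
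\end{remark}

\subsection{Applications to control}
Consider the plant $\dot x=Fx+gu$ with the relay $u=-\operatorname{sgn}(\nu\cdot x)$, where $\nu\cdot g>0$. Then $b_0=Fx+g$, $b_1=Fx-g$, $\bar m=0$ and $\beta=-2Fg$. The equivalent control during sliding is $u^{\rm eq}_t=1-2\alpha_t$, so the effective drift in \eqref{E:limit}--\eqref{E:Kslide} is $-\cc\,u^{\rm eq}_tFg$. The drift of \cite{DP22} does not detect this bias, because the derivative of the feedback vanishes off the switching surface.

The rounding also has a direct meaning. At any sample time, the total time for which the relay has been on is a multiple of $\delta$. After a departure the relay stops switching, so the last quantization error is not corrected and is carried along by the flow.

\section{Limiting Mean Behavior}\label{S:LLN}

We first reduce the dynamics to a linear equation with one unknown scalar input, and then bound that input. The supporting results are proved in Section \ref{SS:LLNproofs}.

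\subsection{Proof of Theorem \ref{T:LLN}}
Define
\begin{equation}\label{E:YKV}
Y\triangleq X-x,\qquad N_t\triangleq\int_0^tI_s\,ds,\qquad K\triangleq N-\Lambda,\qquad V_t\triangleq Y_t+w_tK_t .
\end{equation}
Note that $N_t\in\delta\BZ$ at sample times. Define the remainder $R$ by
\begin{equation}\label{E:V}
V_t=\int_0^t\Big(A_sV_s+\beta_sK_s-\frac\delta2\bar m_s\Big)ds+\eps B_t+R_t .
\end{equation}

\begin{proposition}\label{P:lin}
Let $\varsigma\le T$ be a stopping time such that $M\triangleq\sup_{t\le\varsigma}(|Y_t|+|K_t|)\le1$. Then, for $p\ge2$,
\[
\Big\|\sup_{t\le\varsigma}|R_t|\Big\|_p\le C_p\big(\rho+\|M\|_{2p}\big)^2 .
\]
\end{proposition}

We use the two scales $r\triangleq\rho^{9/10}$ and $\omega\triangleq\rho^{7/8}$. They satisfy
\begin{equation}\label{E:scales}
\rho=o(r),\qquad r=o(\omega),\qquad r\sqrt\omega+r^{3/2}+\omega^2=o(\rho^{4/3}).
\end{equation}
From now on, $\varsigma\triangleq T\wedge\inf\{t:|Y_t|+|K_t|\ge r\}$. We also fix $\theta>0$, independent of $\eps,\delta$ and less than a quarter of the length of the shortest arc, such that $a\ge\lambda$ within distance $\theta$ of $S$. We will take $\theta$ smaller in \eqref{E:fold} and in Lemma \ref{L:anti}.

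Replacing $h$ by $-h$ and $\chi$ by $1-\chi$, and exchanging $c_0$ with $c_1$, changes the signs of $w,\nu,\beta,K,\cK,\zeta_j,\vartheta_j^\delta$. It leaves $X,x,V,Z$ unchanged. When studying one departure, we may therefore assume that it leads into $\{h<0\}$.

\begin{lemma}\label{L:event}
The event $\Omega_0$ on which
\[
\sup_{t\le\varsigma}|R_t|\le\rho^{3/2}\qquad\text{and}\qquad\eps|B_t-B_s|\le\rho^{19/20}|t-s|^{1/2}+\rho^{3/2}\quad(s,t\le T)
\]
is overwhelming. On $\Omega_0$, for $s,t\le\varsigma$,
\begin{gather}
|V_t-V_s|\le C\big(r|t-s|+\eps|B_t-B_s|+\rho^{3/2}\big)\le C\big(r|t-s|^{1/2}+\rho^{3/2}\big),\label{E:incr}\\
h(X_t)=h(x_t)+\nu_t\cdot V_t-a_tK_t+O(r^2).\label{E:h}
\end{gather}
Moreover, $I_t=\alpha_t$ if $t\le\varsigma$ lies in a free arc, at distance at least $\omega$ from crossings and entries and at least $\theta$ from exits.
\end{lemma}

\begin{lemma}\label{L:cross}
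Let $\tau$ be a crossing into $\{h<0\}$. Put $t_0\triangleq\tau-\omega$ and $u\triangleq(\nu_\tau\cdot V_{t_0}-a_\tau K_{t_0})/|v_1(\tau)|$. On $\Omega_0$, for $t_0\le t\le(\tau+\omega)\wedge\varsigma$,
\[
I_t=1\ \text{ if }t<\lceil\tau+u-C\rho^{4/3}\rceil_\delta,\qquad I_t=0\ \text{ if }t\ge\lceil\tau+u+C\rho^{4/3}\rceil_\delta .
\]
\end{lemma}

\begin{lemma}\label{L:K}
On $\Omega_0$, for $t\le\varsigma$, we have $|K_t|\le C(V_t^*+\rho)$, where $V^*_t\triangleq\sup_{s\le t}|V_s|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:LLN}]
Insert Lemma \ref{L:K} into \eqref{E:V} and apply Gronwall's inequality. On $\Omega_0$ we obtain
\begin{equation}\label{E:apriori}
M\le C(\rho+\eps B^*)\le C\rho^{19/20}<r .
\end{equation}
By continuity, $\varsigma=T$ on $\Omega_0$. The variable $B^*$ has all moments. The complement of $\Omega_0$ contributes $O(\rho^k)$ for every $k$, by the Cauchy--Schwarz inequality and the moment bounds for $X$. This proves the theorem, and also that $\|M\|_p\le C_p\rho$.
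\end{proof}

\subsection{Proofs of supporting results}\label{SS:LLNproofs}

\begin{proof}[Proof of Proposition \ref{P:lin}]
Up to time $\varsigma$, the process $X$ stays in a fixed compact set. Put $\cM_t\triangleq\int_0^{t\wedge\varsigma}\sigma(X_s)\,dW_s$ and $\bar M\triangleq M+\delta$. For $s\le\varsigma$ we have $|X_s-X_{\ul s}|\le C\bar M$. With $i=I_s$, Taylor's formula and \eqref{E:sde} give
\begin{align*}
c_i(X_s,X_{\ul s})&=b_i(x_s)+Db_i(x_s)Y_s-\sJ_i(x_s)(X_s-X_{\ul s})+O(\bar M^2),\\
X_s-X_{\ul s}&=(s-\ul s)b_i(x_s)+\eps(\cM_s-\cM_{\ul s})+O(\delta\bar M).
\end{align*}
Let $Q_s\triangleq Dw(x_s)$, which is Lipschitz in $s$. Since $\dot K=I-\alpha$, we have $b_i(x_s)-\dot x_s=-w_s\dot K_s$ and $Db_i(x_s)=A_s-Q_s\dot K_s$. Also $AY+\dot wK=AV+\beta K$. Hence $R=-R^1-R^2-R^3+R^4+O(\bar M^2)$ on $[0,\varsigma]$, where
\begin{align*}
R^1_t&\triangleq\int_0^tQ_sY_s\,dK_s, & R^2_t&\triangleq\int_0^t\Big[(s-\ul s)m_{I_s}(x_s)-\frac\delta2\bar m_s\Big]ds,\\
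R^3_t&\triangleq\eps\int_0^t\sJ_{I_s}(x_s)(\cM_s-\cM_{\ul s})\,ds, & R^4_t&\triangleq\eps(\cM_t-B_t).
\end{align*}

The same identities show that $dV=O(\bar M)\,ds+\eps\,d\cM$. Substituting $Y=V-wK$ and integrating by parts,
\[
R^1_t=\int_0^tQV\,dK-\frac12\int_0^tQw\,d(K^2)=O(\bar M^2)-\eps\int_0^tKQ\,d\cM .
\]
By the Burkholder--Davis--Gundy inequality, the suprema over $[0,\varsigma]$ of the last term and of $R^4$ have $L^p$ norm at most $C\eps\|M\|_p$.

On each cell, $I$ is constant and $s-\ul s-\delta/2$ has mean zero. Since $m_i(x_s)$ is Lipschitz in $s$,
\[
R^2_t=O(\delta^2)+\frac\delta2\int_0^t(m_1-m_0)(x_s)\,dK_s=O(\delta\bar M),
\]
where the last step is another integration by parts.

Finally, the stochastic Fubini theorem on each cell gives
\[
R^3_{\ul t}=\eps\int_0^{\ul t}\Big(\int_u^{\ul u+\delta}\sJ_{I_u}(x_s)\,ds\Big)d\cM_u .
\]
The integrand is adapted and $O(\delta)$. Also $|R^3_t-R^3_{\ul t}|\le C\eps\delta\sup|\cM|$. Thus $\|\sup|R^3|\|_p\le C\eps\delta$.
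\end{proof}

\begin{proof}[Proof of Lemma \ref{L:event}]
Since $M\le r$, Proposition \ref{P:lin} bounds every $L^p$ norm of $\sup_{t\le\varsigma}|R_t|$ by $C_p\rho^{9/5}$. Markov's inequality then handles the first condition.

Let $\gamma=1/60$. The H\"older seminorm of $B$ of order $\frac12-\gamma$ has all moments, so it is at most $\rho^{-\gamma}$ on an overwhelming event. Treating $|t-s|\ge\rho^2$ and $|t-s|<\rho^2$ separately gives the second condition.

Estimate \eqref{E:incr} follows from \eqref{E:V}, and \eqref{E:h} is Taylor's formula. At the times in the last assertion, $|h(x_t)|\ge\lambda\omega$ by Assumption \ref{A:traj}, whereas $|h(X_{\ul t})-h(x_t)|\le Cr$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:cross}]
Write $v_i=v_i(\tau)$; both numbers are negative. For $t$ in the stated range,
\[
h(x_t)=|v_1|\omega+v_0(t-t_0)-a_\tau(\Lambda_t-\Lambda_{t_0})+O(\omega^2).
\]
Combining this with \eqref{E:scales}, \eqref{E:incr} and \eqref{E:h}, we get $|h(X_t)-L_t|\le e\triangleq C\rho^{4/3}$, where
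\[
L_t\triangleq|v_1|(\omega+u)+\int_{t_0}^tv_{I_s}\,ds .
\]
Here $|u|\le Cr=o(\omega)$, and $I_{t_0}=1$ by Lemma \ref{L:event}.

Put $t_1\triangleq\tau+u-e/|v_1|$. If $s\in(t_0,t_1)$ is a sample time and $I=1$ on $[t_0,s)$, then $L_s=|v_1|(\tau+u-s)>e$, so $I_s=1$. Induction gives the first assertion, and $L_{t_1}=e$ if $t_1\le\varsigma$. The function $L$ decreases at rate at least $\min_i|v_i|$. Hence $L_s<-e$ for $s\ge t_1+3e/\min_i|v_i|$, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:K}]
Divide $[0,T]$ into the $\theta$-neighborhoods of the sliding arcs, the $\omega$-neighborhoods of the crossings, and the remaining intervals. Their number is fixed. It suffices to show on each of them, with left endpoint $t_0$, that $|K_t|\le C(|K_{t_0}|+V_t^*+\rho)$.

On the remaining intervals, $K$ is constant by Lemma \ref{L:event}. Near a crossing, Lemma \ref{L:cross} gives $|K_t-K_{t_0}|\le|u|+C\rho$.

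Near a sliding arc we have $a\ge\lambda$, and \eqref{E:h} gives
\[
h(X_{\ul t})=h(x_t)-a_tK_t+O(V^*_t+\rho).
\]
Thus, for a large constant $C$, the inequality $K_t>C(V_t^*+\rho)$ implies $h(X_{\ul t})<h(x_t)$. If also $I_t=1$, then $h(x_t)>0$ and $\alpha_t=1$. So $\dot K_t=I_t-\alpha_t\le0$ whenever $K_t$ exceeds the nondecreasing level $C(V^*_t+\rho)$. Therefore $K_t\le\max\{K_{t_0},C(V_t^*+\rho)\}$. The lower bound is symmetric.
\end{proof}

\section{Analysis of fluctuations}\label{S:CLT}

By \eqref{E:V}, it remains to identify $K$. In Section \ref{SS:main} we state three propositions that do so, and deduce Theorem \ref{T:CLT}. The propositions are proved in Section \ref{SS:props}, and Theorem \ref{T:res} in Section \ref{SS:res}. Recall that $\varsigma=T$ on $\Omega_0$.

\subsection{Proof of Theorem \ref{T:CLT}}\label{SS:main}
For $t$ within distance $\theta$ of $S$, put $\xi_t\triangleq\nu_t\cdot V_t/a_t$. On $\Omega_0$, this process also satisfies \eqref{E:incr} near each sliding arc. For $t\in S$, put
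\[
\phi_t\triangleq\frac{\Lambda_t+\xi_t}\delta-\alpha_t,\qquad G_t\triangleq K_t-\xi_t-\delta\Big(\frac12-\alpha_t\Big)=N_t-\delta\phi_t-\frac\delta2 .
\]
For $1\le j\le J+1$, let $U_j\triangleq[\tau_j-\theta,\tau_j+\theta]\cap[0,T]$, and define
\[
d_j(s,t)\triangleq|t-s|\max\{|s-\tau_j|,|t-\tau_j|\},\qquad \Gamma_j\triangleq1+\sup_{s,t\in U_j}\frac{\rho^{2/3}|B_t-B_s|^2}{\rho^{4/3}+d_j(s,t)} .
\]

\begin{proposition}\label{P:slide}
Let $[\tau_j,\tau_{j+1})$ be a sliding arc. On $\Omega_0$:
\begin{enumerate}
\item[(i)] $N_t\in\langle\delta\phi_t;C\rho^{4/3}\rangle$ for all sample times $t\in[\tau_j+\omega,\tau_{j+1}-\sqrt r]$;
\item[(ii)] $|G_t|\le C(\delta+\rho^{4/3}\Gamma_{j+1})$ for all $t\ge\tau_j+\omega$ in the arc.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{P:depart}
Let $\tau=\tau_j$ be a departure into $\{h<0\}$. Put $z\triangleq\xi_\tau$ at an exit, and $z\triangleq K_{\tau-\omega}+u$ at a crossing, with $u$ as in Lemma \ref{L:cross}. On $\Omega_0$,
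\[
N_t\in\langle\Lambda_\tau+z;C\rho^{4/3}\Gamma_j\rangle\qquad\text{for all }t\in\cT\cap[\tau_j,\tau_{j+1}].
\]
\end{proposition}

\begin{proposition}\label{P:avg}
There is an overwhelming event $\Omega_1\subset\Omega_0$ on which $\big|\int_{\tau_j}^tG_s\,ds\big|\le C\eta$ for every sliding arc $[\tau_j,\tau_{j+1})$ and every $t$ in it.
\end{proposition}

We also need two lemmas about the noise, which are proved in Section \ref{S:aux}.

\begin{lemma}\label{L:Gamma}
We have $\BE\Gamma_j\le C$. If a sliding arc ends at $\tau_j$, then for each $\lambda>0$, on $\Omega_0$,
\[
|\xi_t-\xi_s|\le\lambda d_j(s,t)+C_\lambda\rho^{4/3}\Gamma_j\qquad(s,t\in U_j).
\]
\end{lemma}

\begin{lemma}\label{L:anti}
Suppose \eqref{E:ND}. For every departure $\tau_j$ and all parameters $\cc>0$ and $\vartheta$, the variable $\zeta_j$ has a density, and
\[
\BP\big(\dist(\zeta_j-y,\cc\BZ)\le s\Gamma_j\big)\le Cs(1+1/\cc)\qquad(y\in\BR,\ s>0),
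\]
with $C$ independent of $\cc,\vartheta,y,s$. The same bound holds with $(\cK_t,1)$ in place of $(\zeta_j,\Gamma_j)$, uniformly over $t$ in the set $S_0$ of Theorem \ref{T:CLT}\textup{(c)}.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:CLT}]
Take the parameters $(\delta/\eps,\vartheta^\delta)$ in \eqref{E:limit}. Gronwall's inequality on successive arcs gives $|\hat V|+|\hat K|\le C(\delta+\eps B^*)$. As in the proof of Theorem \ref{T:LLN}, the complement of $\Omega_1$ is negligible, so we work on $\Omega_1$. With $D\triangleq V-\hat V$,
\begin{equation}\label{E:D}
\Delta_t=D_t-w_t(K_t-\hat K_t),\qquad D_t=\int_0^t\big[A_sD_s+\beta_s(K_s-\hat K_s)\big]ds+R_t .
\end{equation}
Here $|R|\le\rho^{3/2}$ and $|K-\hat K|\le Cr$. In particular, times outside $\cT$ contribute $O(r\omega)=O(\rho^{4/3})$ to the integral of $|K-\hat K|$. Define
\[
\sD_j\triangleq\sup_{t\le\tau_j}|D_t|+\sup\big\{|K_t-\hat K_t|:t\in\cT\setminus S,\ t\le\tau_j\big\},
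\]
with $\sup\emptyset=0$, so that $\sD_0=0$. We bound $\sD_{j+1}$ according to the type of the arc starting at $\tau_j$.

\emph{A free first arc.} Lemma \ref{L:event} gives $K=\hat K=0$ on its intersection with $\cT$. Hence $\sD_1\le C\rho^{4/3}$.

\emph{A sliding arc.} Here $K-\hat K=\nu\cdot D/a+G$. Since $\beta$ is Lipschitz, Proposition \ref{P:avg} and integration by parts give $|\int_{\tau_j}^t\beta G\,ds|\le C\eta$. By Gronwall's inequality, $\sD_{j+1}\le C(\sD_j+\eta)$.

\emph{A free arc after a departure.} Let $k_j$ be the supremum of $|K-\hat K|$ on the intersection of this arc with $\cT$. Then $\sD_{j+1}\le C(\sD_j+\rho^{4/3}+k_j)$. By symmetry assume $i_j=0$. On this arc $\Lambda=\Lambda_{\tau_j}$, and the choice of $\vartheta_j^\delta$ gives
\[
\Lambda+\hat K=\lceil\Lambda_{\tau_j}+\eps\zeta_j\rceil_\delta .
\]
We compare $\eps\zeta_j$ with the number $z$ of Proposition \ref{P:depart}. At an exit, $|v_1(\tau_j)|=a_{\tau_j}$, so $\eps\zeta_j=\nu_{\tau_j}\cdot\hat V_{\tau_j}/a_{\tau_j}$. At a crossing, $\hat K_{\tau_j-}=\hat K_{\tau_j-\omega}$, and $|V_{\tau_j}-V_{\tau_j-\omega}|\le C\rho^{4/3}$ by \eqref{E:incr}. In both cases $|z-\eps\zeta_j|\le C(\sD_j+\rho^{4/3})$. With $s_j\triangleq C(\sD_j+\rho^{4/3}\Gamma_j)$, Proposition \ref{P:depart} now yields
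\[
k_j\le s_j+\delta,\qquad\text{and}\qquad k_j=0\ \text{ if }\dist\big(\eps\zeta_j,\delta(\BZ+\vartheta_j^\delta)\big)>s_j .
\]

If $k_i=0$ at all departures before $\tau_j$, these recursions give $\sD_j\le C\eta$. In that case $s_j\le C_1\eta\Gamma_j$, for a fixed constant $C_1$. Let $\mathsf B$ be the event that
\[
\dist\big(\eps\zeta_j,\delta(\BZ+\vartheta_j^\delta)\big)\le C_1\eta\Gamma_j\quad\text{for some departure }\tau_j .
\]
Outside $\mathsf B$, all the $k_j$ vanish, by induction. On $\mathsf B$ we use $k_j\le s_j+\delta$. Therefore
\begin{equation}\label{E:final}
\sD_{J+1}\le C\eta\sum_{j=1}^{J+1}\Gamma_j+C\delta\mathbf 1_{\mathsf B}.
\end{equation}

(a) Since $e_\mu\le2+\mu$, we have $\eta\le C(\rho^{4/3}+\delta)$. Combine \eqref{E:D} and \eqref{E:final} with Proposition \ref{P:slide}(ii) and Lemma \ref{L:Gamma}.

(b) On $S$ we have $P_tw_t=0$, so $\sup_{\cT}|P\Delta|\le C\sD_{J+1}$. Lemma \ref{L:anti}, with $\cc=\delta/\eps$ and $s=C_1\eta/\eps$, gives $\delta\,\BP(\mathsf B)\le C(1+\delta/\eps)\eta$. If there is no departure, $\mathsf B$ is empty.

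(c) Put $\hat\phi_t\triangleq(\Lambda_t+\hat K_t)/\delta-\frac12$. Then $\delta(\phi_t-\hat\phi_t)=\nu_t\cdot D_t/a_t$, and
\[
\Delta_t+\delta\psi(\hat\phi_t)w_t=D_t-w_t\big(N_t-\delta\lceil\hat\phi_t\rceil\big).
\]
By Proposition \ref{P:slide}(i), the last bracket is at most $\delta+C(|D_t|+\rho^{4/3})$ in absolute value. Outside $\mathsf B$, it vanishes unless $\dist(\delta\hat\phi_t,\delta\BZ)\le C\eta$. By Lemma \ref{L:anti}, this last event has probability at most $C\eta(1/\eps+1/\delta)$.

(d) Here $K=\hat K=0$ on $\Omega_0$, so $\sup|\Delta|\le C\sup_{t\le\varsigma}|R_t|$ there. Apply Proposition \ref{P:lin} with $\|M\|_{2p}\le C\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:limit}]
Rounding moves a number by at most $\cc$. Induction over the arcs therefore gives $|Z[\cc,\vartheta]-Z[0]|\le C\cc$, and (i) follows from Theorem \ref{T:CLT}(a).

In (ii), $\eta/\eps\to0$ by Proposition \ref{P:arith}(i). For the limiting parameters, almost surely no $\zeta_j$ lies on its lattice, by Lemma \ref{L:anti}. Induction over the arcs shows that $Z[\delta/\eps,\vartheta^\delta]\to Z[\cc,\vartheta]$ uniformly, almost surely. The convergence is dominated by $C(1+B^*)$. Now apply Theorem \ref{T:CLT}(b).
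\end{proof}

\subsection{Proofs of Propositions \ref{P:slide} through \ref{P:avg}}\label{SS:props}
The pathwise statements in this subsection are made on $\Omega_0$. For a sample time $s$ within distance $\theta$ of $S$, equation \eqref{E:h} gives
\begin{equation}\label{E:rule}
I_s=1\ \Rightarrow\ K_s\le\xi_s+\frac{h(x_s)}{a_s}+Cr^2,\qquad I_s=0\ \Rightarrow\ K_s\ge\xi_s+\frac{h(x_s)}{a_s}-Cr^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:slide}]
By Assumption \ref{A:traj}, on the arc we have
\begin{equation}\label{E:margin}
\min\{\alpha_s,1-\alpha_s\}\ge\lambda(\tau_{j+1}-s).
\end{equation}
Both values of $I$ occur at sample times in $[\tau_j,\tau_j+\omega)$. Otherwise $K$ would change by at least $\lambda\omega>2r$ there. For the same reason, both values occur at sample times in $[\tau_{j+1}-\theta,\tau_{j+1}-\theta/2]$.

Let $t\in[\tau_j+\omega,\tau_{j+1}]$ be a sample time, and let $s_i$ be the last sample time strictly before $t$ with $I_{s_i}=i$. Then $N_t-N_{s_1}=\delta$ and $N_t-N_{s_0}=t-s_0-\delta$. Applying \eqref{E:rule} at $s_1$ and $s_0$ gives
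\begin{equation}\label{E:two}
\begin{aligned}
K_t-\xi_t&\le\delta-\int_{s_1}^t\alpha_s\,ds+|\xi_t-\xi_{s_1}|+Cr^2,\\
K_t-\xi_t&\ge-\delta+\int_{s_0}^t(1-\alpha_s)\,ds-|\xi_t-\xi_{s_0}|-Cr^2 .
\end{aligned}
\end{equation}

Suppose $t\le\tau_{j+1}-\sqrt r$, and put $y\triangleq t-s_1-\delta\ge0$. By \eqref{E:margin} and \eqref{E:incr},
\[
\int_{s_1}^t\alpha_s\,ds\ge\delta\alpha_t-C\delta^2+\lambda\sqrt r\,y,\qquad|\xi_t-\xi_{s_1}|\le Cr\sqrt y+C\rho^{4/3}.
\]
Moreover $Cr\sqrt y-\lambda\sqrt r\,y\le Cr^{3/2}$. The second line of \eqref{E:two} is treated in the same way, with $1-\alpha$ in place of $\alpha$. We obtain
\[
\delta\phi_t-C\rho^{4/3}\le N_t<\delta\phi_t+\delta+C\rho^{4/3}.
\]
Since $N_t\in\delta\BZ$, this proves (i), and also (ii) at these sample times.

If $t>\tau_{j+1}-\sqrt r$, then $s_0,s_1\in U_{j+1}$. By \eqref{E:margin}, the integrals in \eqref{E:two} are at least $\lambda d_{j+1}(s_i,t)$. Lemma \ref{L:Gamma} then gives (ii) at $t$. Finally, $G$ changes by $O(\delta+\rho^{4/3})$ over a time $\delta$, so (ii) extends to all times.
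\end{proof}

\begin{proof}[Proof of Proposition \ref{P:depart}]
Consider first a crossing, and let $t_0=\tau-\omega$. Since $I=1$ on the cell containing $t_0$, the number
\[
N_{t_0}-t_0=\Lambda_\tau-\tau+K_{t_0}
\]
belongs to $\delta\BZ$. Lemma \ref{L:cross} shows that $N_{\tau+\omega}-(N_{t_0}-t_0)\in\langle\tau+u;C\rho^{4/3}\rangle$. This proves the claim at $t=\tau+\omega$. By Lemma \ref{L:event}, $N$ is constant on the rest of the stated range.

At an exit we have $v_0(\tau)=0$ and $v_1(\tau)<0$. The function $\alpha$ is continuous at $\tau$, so $x$ and $v_0/a$ are $C^1$ near $\tau$, and $v_0/a$ has negative derivative at $\tau$. Before $\tau$ we have $\dot\Lambda=v_0/a$ and $h(x_s)=0$. After $\tau$ we have $\dot\Lambda=0$ and $\frac d{ds}h(x_s)=v_0(s)$. Thus, if $\theta$ is small,
\begin{equation}\label{E:fold}
-C(s-\tau)^2\le\Lambda_s+\frac{h(x_s)}{a_s}-\Lambda_\tau\le-\lambda(s-\tau)^2\qquad(s\in U_j).
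\end{equation}

Let $t\in[\tau+\omega,\tau+\theta]$, and let $s$ be the last sample time $s\le t$ with $I_s=1$. By the preceding proof, $s\in U_j$. Since $d_j(s,\tau)=(s-\tau)^2$, we deduce from \eqref{E:rule}, \eqref{E:fold} and Lemma \ref{L:Gamma} that
\[
N_s<\Lambda_\tau+\xi_\tau+C\rho^{4/3}\Gamma_j .
\]
As $N_s\in\delta\BZ$ and $N_t\le N_s+\delta$, the upper bound follows.

There is a sample time $s'\in[\tau,\tau+\omega]$ with $I_{s'}=0$, because otherwise $K$ would increase by at least $\omega-\delta>2r$. By \eqref{E:rule}, \eqref{E:fold} and \eqref{E:incr},
\[
N_{s'}\ge\Lambda_\tau+\xi_\tau-C\big(\omega^2+r\sqrt\omega+\rho^{3/2}\big).
\]
As $N_{s'}\in\delta\BZ$ and $N_t\ge N_{s'}$, the lower bound follows. After $\tau+\theta$, Lemma \ref{L:event} again shows that $N$ is constant.
\end{proof}

The averaging argument uses the following estimate for one block. It is proved in Section \ref{S:aux}.

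\begin{lemma}\label{L:block}
On $\Omega_0$, for sample times $s<t$ in a sliding arc $[\tau_j,\tau_{j+1})$,
\begin{equation}\label{E:trap}
\int_s^tG_{s'}\,ds'=\delta\sum_{s\le k\delta<t}G_{k\delta}+O(\rho^{4/3}).
\end{equation}
Let $l/q$ be a reduced fraction, and let $t$ be a sample time with $\sI\triangleq[t,t+q\delta]\subset[\tau_j+\omega,\tau_{j+1}-\sqrt r]$. Then, on $\Omega_0$,
\begin{equation}\label{E:block}
\psi(q\phi_t-qu)-2qu\le\frac1\delta\sum_{k=0}^{q-1}G_{t+k\delta}\le\psi(q\phi_t+qu)+2qu,
\end{equation}
where $u\triangleq|q\alpha_t-l|+C\big(q^2\delta+qr+\delta^{-1}\eps\osc_{\sI}B+\delta^{-1}\rho^{4/3}\big)$ and $C$ is independent of $l/q$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:avg}]
Put $\mu\triangleq\rho^2/\delta$, so that $\mu\ge\rho\ge\delta$. We cut the arc into deterministic blocks. Start at $t_1\triangleq\lceil\tau_j+\omega\rceil_\delta$. Given $t_i$, choose a fraction $l_i/q_i$ attaining $e_i\triangleq e_\mu(\alpha_{t_i})$, and put $t_{i+1}\triangleq t_i+q_i\delta$ and $\sI_i\triangleq[t_i,t_{i+1}]$. Continue as long as $t_{i+1}\le\tau_{j+1}-\sqrt r$.

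Since $\mu q_i^2\le2+\mu$, we have $|\sI_i|\le C\sqrt\rho$. The part of $[\tau_j,t]$ not covered by complete blocks therefore has length $O(\sqrt r)$. As $|G|\le Cr$, it contributes $O(r^{3/2})$ to the integral.

We have $r\le\mu^{2/3}$ and $\eps\le\sqrt{\mu\delta}$. The arithmetic-geometric mean inequality gives
\begin{equation}\label{E:amgm}
q^2\delta+qr+\delta^{-1}\eps\sqrt{q\delta}\le C\big(q^{-1}+\mu q^2\big).
\end{equation}
Using $|\psi|\le\frac12$ in Lemma \ref{L:block}, we find
\begin{equation}\label{E:sumblocks}
\Big|\int_{\tau_j}^tG_s\,ds\Big|\le C\Big(\rho^{4/3}+\delta\sum_i|\sI_i|e_i+\Xi\Big),\qquad\Xi\triangleq\eps\sum_i|\sI_i|\osc_{\sI_i}B .
\end{equation}

The summands of $\Xi$ are independent, and $\|\osc_{\sI_i}B\|_p\le C_p|\sI_i|^{1/2}$. By \eqref{E:amgm}, $\BE\Xi\le C\delta\sum_i|\sI_i|e_i$. By Burkholder's inequality, for $p\ge2$,
\[
\|\Xi-\BE\Xi\|_p\le C_p\eps\Big(\sum_i|\sI_i|^3\Big)^{1/2}\le C_p\rho^{3/2}.
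\]
Hence $\Xi\le\BE\Xi+\rho^{4/3}$ on an overwhelming event. Let $\Omega_1$ be the intersection of $\Omega_0$ with these events, one for each sliding arc.

It remains to compare $\sum_i|\sI_i|e_i$ with $\cE(\mu)$. Let $s\in\sI_i$, and let $l/q$ attain $e_\mu(\alpha_s)$. Testing the definition of $e_i$ with this fraction, and using that $\alpha$ is Lipschitz on the arc,
\[
e_i\le e_\mu(\alpha_s)+C\delta qq_i\le e_\mu(\alpha_s)+C\sqrt{e_\mu(\alpha_s)\,e_i}.
\]
Thus $e_i\le Ce_\mu(\alpha_s)$ on $\sI_i$, and $\sum_i|\sI_i|e_i\le C\cE(\mu)$. With \eqref{E:sumblocks}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:res}}\label{SS:res}

\emph{Tightness.} Put $H^\eps_t\triangleq\eps^{-1}\int_0^tG_s\,ds$. By \eqref{E:apriori}, on $\Omega_0$ this process has Lipschitz constant at most $C(1+B^*)$. So $(H^\eps,W)$ is tight. In any subsequential limit $(H,W)$, the process $H$ has Lipschitz paths. Since $H^\eps$ is adapted, $W$ is a Brownian motion for the filtration generated by $(H,W)$.

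Substitute $K=\xi+\delta(\frac12-\alpha)+G$ into \eqref{E:V}. The functions $\beta_t$ and $\sigma(x_t)$ are Lipschitz, so $\int\beta\,dH^\eps$ and $B$ are continuous functions of $(H^\eps,W)$ in the uniform norm. Also $R/\eps\to0$ on $\Omega_0$. Hence $V/\eps$ converges jointly with $(H^\eps,W)$ to the solution $\cV$ of \eqref{E:limit} with
\[
\cK=y+\cc(\tfrac12-\alpha)+\dot H,\qquad y=\nu\cdot\cV/a .
\]

\emph{Identification of $H$.} Apply Lemma \ref{L:block} to consecutive blocks with the fixed fraction $l/q$. On $\Omega_0$ we have $u=O(\eps^{1/3})$, and the oscillation of $\xi/\delta$ on a block is $O(\eps^{1/3})$. At sample times, $q\phi_t\equiv q\xi_t/\delta \pmod 1$. Let $\psi_-\le\psi\le\psi_+$ be continuous and $1$-periodic. Summing \eqref{E:block} and passing to the limit gives
\[
\frac\cc q\int_0^t\psi_-(qy_s/\cc)\,ds\le H_t\le\frac\cc q\int_0^t\psi_+(qy_s/\cc)\,ds .
\]
The semimartingale $y$ has quadratic variation $\int|\ell_s|^2ds$, where $\ell_s\triangleq\sigma(x_s)^\top\nu_s/a_s\ne0$. By the occupation times formula, it spends zero time in $(\cc/q)\BZ$. Letting $\psi_\pm\to\psi$ boundedly off $\BZ$, we obtain \eqref{E:Kres}.

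\emph{Uniqueness in law.} For any solution, $dy=\Upsilon_t\,dt+\ell_t\cdot dW$, where $\Upsilon_t$ is an affine function of $\cV_t$ and $\psi(qy_t/\cc)$ with bounded deterministic coefficients. By Gronwall's inequality, $|\Upsilon_t|\le C(1+\sup_{s\le t}|W_s|)$. Novikov's condition therefore holds on each interval of a sufficiently fine partition, which is enough for Girsanov's theorem \cite[Corollary 3.5.14]{KS}.

Under an equivalent measure, $\tilde W\triangleq W+\int\Upsilon\ell\,|\ell|^{-2}dt$ is a Brownian motion, and $y=\int\ell\cdot d\tilde W$. The term $\psi(qy/\cc)$ is now a given functional of $\tilde W$, and the equation for $\cV$, written with $\tilde W$, is linear. So $\cV$ and the Girsanov density are fixed functionals of $\tilde W$. This determines the law of $\cV$.

Since $PZ^{\eps,\delta}=PV/\eps$, the theorem follows. \qed

\section{Proofs of Lemmas \ref{L:Gamma} through \ref{L:block} and of Proposition \ref{P:arith}}\label{S:aux}

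\begin{proof}[Proof of Lemma \ref{L:Gamma}]
Let $L_k\triangleq2^k\rho^{2/3}$ for $k\ge0$. Let $\mathsf H_k$ be the H\"older seminorm of order $1/3$ of $B$ on $U_j\cap[\tau_j-L_k,\tau_j+L_k]$. Kolmogorov's criterion and scaling give $\BE\mathsf H_k^2\le CL_k^{1/3}$.

If $\max\{|s-\tau_j|,|t-\tau_j|\}\le L_0$, the ratio defining $\Gamma_j$ is at most $C\rho^{-2/3}L_0^{2/3}\mathsf H_0^2$, which has bounded mean. If this maximum lies in $(L_{k-1},L_k]$, then $|t-s|\le2d_j/L_k$. Since $\rho^{4/9}d_j^{2/3}\le\rho^{4/3}+d_j$, the ratio is at most $C\rho^{2/9}L_k^{-2/3}\mathsf H_k^2$. This has mean $O(2^{-k/3})$, and summation over $k$ gives $\BE\Gamma_j\le C$.

By the definition of $\Gamma_j$ and Young's inequality,
\[
\eps|B_t-B_s|\le\big(\rho^{4/3}\Gamma_j(\rho^{4/3}+d_j)\big)^{1/2}\le\lambda d_j+C_\lambda\rho^{4/3}\Gamma_j .
\]
Also $r|t-s|\le\lambda d_j+C_\lambda r^2$, because $|t-s|^2\le2d_j$. Now use the first inequality in \eqref{E:incr}.
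\end{proof}

\begin{proof}[Proof of Lemma \ref{L:anti}]
Write $\tau=\tau_j$ and $v=|v_{1-i_j}(\tau)|$. By \eqref{E:zeta},
\[
\zeta_j=\nu_\tau\cdot\cV_\tau/v+(1-a_\tau/v)\cK_{\tau-}.
\]
The second term vanishes at an exit. At a crossing, it depends only on $W$ up to time $\tau_{j-1}$. On the arc before $\tau$, the process $\cV$ solves a linear equation with matrix $A$ or $A+\beta\nu^\top/a$. Its fundamental matrix $\Psi$ is deterministic and independent of $\cc,\vartheta$. Hence $\zeta_j=\zeta'+\gamma$, where
\[
\gamma\triangleq\frac1v\int_{\tau-2\theta}^{\tau-\theta}\nu_\tau^\top\Psi(\tau,t)\sigma(x_t)\,dW_t
\]
is independent of $(\zeta',\Gamma_j)$. By \eqref{E:ND}, $\gamma$ has positive variance if $\theta$ is small.

The Gaussian density $\varphi$ of $\gamma$ is unimodal, so $\sum_{k\in\BZ}\varphi(y'+k\cc)\le1/\cc+2\max\varphi$ for every $y'$. Conditionally on $(\zeta',\Gamma_j)$, the probability in question is thus at most $Cs\Gamma_j(1+1/\cc)$. Take expectations.

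For $t\in S_0$, formula \eqref{E:Kslide} shows in the same way that $\cK_t$ has an independent Gaussian summand, coming from the noise just before $t$. By compactness, its variance is bounded below uniformly on $S_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:block}]
On each cell, $N$ is affine, $\Lambda-\delta\alpha$ is affine up to $O(\delta^2)$, and $\xi$ is constant up to $O(\rho^{4/3})$. The trapezoidal rule therefore computes the integral of $G$ with error $O(\rho^{4/3})$. It differs from the sum in \eqref{E:trap} by $O(\delta r)$.

For $0\le k<q$, estimate \eqref{E:incr} gives
\[
|\phi_{t+k\delta}-\phi_t-kl/q|+C\rho^{4/3}/\delta\le u ,
\]
provided that the constant in $u$ is large enough. By Proposition \ref{P:slide}(i),
\[
\frac{G_{t+k\delta}}\delta\le\Big\lceil\phi_t+\frac{kl}q+u\Big\rceil-\Big(\phi_t+\frac{kl}q-u\Big)-\frac12=\psi\Big(\phi_t+u+\frac{kl}q\Big)+2u .
\]
Similarly, $G_{t+k\delta}/\delta\ge\psi(\phi_t-u+kl/q)-2u$. Since $l$ and $q$ are coprime, Hermite's identity gives $\sum_{k=0}^{q-1}\psi(y+kl/q)=\psi(qy)$. Summing over $k$ proves \eqref{E:block}.
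\end{proof}

\begin{proof}[Proof of Proposition \ref{P:arith}]
(i) If $y$ is irrational, its continued fraction convergents show that $e_\mu(y)\to0$. If $y=l_0/q_0$ in lowest terms, every reduced fraction has $q=q_0$ or $|qy-l|\ge1/q_0$, so $e_\mu(y)\ge1/q_0$. The claim follows by dominated convergence.

(ii) Put $\mu=\rho^2/\delta$. If $\mu>1$, then $\delta\cE(\mu)\le3T\rho^2$. Since $\delta\mu^{1/3}\le\rho^{4/3}$, it suffices to prove $\cE(\mu)\le C\mu^{1/3}$ for $\mu\le1$. We work on one arc.

Let $s\ge\mu^{1/3}$ and $Q\triangleq\sqrt{s/\mu}$, so that $Q\ge\max\{1,1/s\}$. By Dirichlet's theorem, each $y\in[0,1]$ admits a reduced fraction with $q\le Q$ and $|qy-l|<1/Q$. For this fraction,
\begin{equation}\label{E:dir}
e_\mu(y)\le1/q+2s .
\end{equation}
In the third case take $s=\mu^{1/3}$. Then $1/q\le C/Q\le Cs$, and we are done.

In the first two cases, the image of Lebesgue measure under $\alpha$ has density at most $C(1+\sum_{y_*}|y-y_*|^{-1/2})$, where $y_*$ runs over the finitely many critical values. The average of $|y-y_*|^{-1/2}$ over an interval is at most a constant times its value at the midpoint. By \eqref{E:dir}, the inequality $e_\mu(y)>3s$ forces $|y-l/q|<1/(qQ)$ for some $0\le l\le q<1/s$. Therefore
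\begin{align*}
\big|\{t:e_\mu(\alpha_t)>3s\}\big|&\le\frac CQ\sum_{q<1/s}\frac1q\sum_{l=0}^q\Big(1+\sum_{y_*}|l/q-y_*|^{-1/2}\Big)\\
&\le\frac CQ\sum_{q<1/s}\Big(1+\sum_{y_*}\big(q\|qy_*\|_\BZ\big)^{-1/2}\Big)\le\frac C{Qs}=C\mu^{1/2}s^{-3/2}.
\end{align*}
The last inequality uses $q^{-1/2}\le s^{-1}q^{-3/2}$ and the series condition. Integration over $s\ge\mu^{1/3}$ gives $\cE(\mu)\le C\mu^{1/3}$.
\end{proof}

\section{Examples and Sharpness}\label{S:ex}

In both examples $n=2$, $T=1$, $h(x)=x^1$ and $\sigma=\operatorname{diag}(1,0)$. Superscripts denote coordinates.

\subsection{The exponent $4/3$}
Take $c_i(x,y)=(x^2-i,-1)$ and $x_0=(0,\frac12)$. The trajectory slides with $\alpha_t=\frac12-t$ and exits at $\tau=\frac12$. Condition \eqref{E:ND} holds, and so does the first alternative in Proposition \ref{P:arith}(ii).

\begin{proposition}\label{P:sharp}
In this example, if $\delta/\eps$ is bounded, then $\BE|\Delta_1|\ge\lambda\eps^{4/3}$ for all small $\eps$.
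\end{proposition}

\begin{proof}
Put $F_t\triangleq(t-t^2)/2+\eps W^1_t$, so that $X^1=F-N$. Here $\beta=\bar m=0$ and $\hat V=(\eps W^1,0)$. Hence $\Delta^1_1=\lceil F_\tau\rceil_\delta-N_1$.

Let $t^*\triangleq\tau+\eps^{2/3}$ and $E\triangleq\{W^1_{t^*}-W^1_\tau\ge3\eps^{1/3}\}$. This event is independent of $F_\tau$ and has a fixed positive probability. On $E$ we have $F_{t^*}\ge F_\tau+2\eps^{4/3}$.

On $\Omega_0$ there is a sample time $s\in[t^*,t^*+\omega]$ with $I_s=0$, since $|K|\le r$. By \eqref{E:scales},
\[
N_1\ge N_s\ge F_s=F_{t^*}+o(\eps^{4/3}).
\]
So $N_1\ge\lceil F_\tau+\eps^{4/3}\rceil_\delta$ on $E\cap\Omega_0$, and
\[
\BE|\Delta_1|\ge\BP(E)\,\BE\big[\lceil F_\tau+\eps^{4/3}\rceil_\delta-\lceil F_\tau\rceil_\delta\big]-O(\eps^2).
\]
If $\varphi$ is the density of $F_\tau$, the last expectation equals $\int_0^{\eps^{4/3}}\delta\sum_k\varphi(k\delta-y)\,dy$. The density $\varphi$ is Gaussian with variance $\eps^2/2$, and $\delta\le C\eps$. The integrand is therefore bounded below by a positive constant.
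\end{proof}

\subsection{Resonance}
Take $c_i(x,y)=(\alpha-i,x^1)$ with a constant $\alpha\in(0,1)$, and $x_0=0$. Then $x\equiv0$ slides with duty ratio $\alpha$, and $\beta=(0,-1)$. Consider Regime 2.

For irrational $\alpha$, Corollary \ref{C:limit} gives the deterministic limit $X^2_t/\eps\to\cc(\alpha-\frac12)t$. For $\alpha=l/q$ in lowest terms, Theorem \ref{T:res} gives instead
\[
\frac{X^2_t}\eps\ \Rightarrow\ \cc\Big(\alpha-\frac12\Big)t-\frac\cc q\int_0^t\psi\Big(\frac{qW^1_s}\cc\Big)ds .
\]
This process is bounded and random, so it is not Gaussian. In particular, the term $\delta\cE$ cannot be removed from Theorem \ref{T:CLT}(b).

\section{Conclusions}\label{S:concl}

The first-order expansion of \cite{DP22} extends to feedback with a jump across one switching surface, along trajectories with finitely many nondegenerate transitions. The discontinuity enters through a single scalar, the excess time that the relay spends in one mode. Its average during non-resonant sliding gives a Lie bracket drift, and its quantization at departures gives a rounding term. Under the transversality and non-resonance conditions above and for $\delta=O(\eps)$, the remainder is $O(\eps^{4/3})$, and a tangential exit can make it this large.

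Three cases remain open here: departures in Regime 3 with $\eps=O(\delta^{4/3})$, resonant arcs combined with entries or departures in Regime 2, and sliding on the intersection of several switching surfaces.

\end{document}
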